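# Supervised Co-training by Weighing and Swapping

Claude

*Autonomous unpublished manuscript*

**Abstract**

Darnstädt, Simon and Szörényi determined, up to logarithmic factors, how many labeled examples a supervised learner needs when each instance has two conditionally independent views. We give a simpler proof of their upper and lower bounds. For the upper bounds, we assign each label a weight that is computable from the sample and bounds the cost of rejecting that label. The guarantees for their three resolution rules can be read off these weights. Choosing the heavier label attains the best of the three guarantees, with no case analysis. The lower bounds all follow from one family of distributions and one swap of two points in each view.

*Keywords:* PAC-learning, Co-training, sample complexity, disagreement coefficient

## 1. Introduction

In the Co-training model of Blum and Mitchell [2], an instance consists of two views, each of which determines the label. If the views are independent given the label, a learner with enough unlabeled data can get by with a single labeled example [1]. Darnstädt, Simon and Szörényi [4] showed that the assumption helps even without unlabeled data: for classes with finite disagreement coefficients, the dependence of the sample size on the accuracy drops from $1/\varepsilon$ to $1/\sqrt{\varepsilon}$. This paper gives a short route to their bounds, including the dependence on all the other parameters.

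### 1.1. Related work

*The original proof.* The closest work is [4], which contains the only proof of these bounds that we know. Its upper bounds come from four separate calculations, each with its own pair of accuracy parameters. A "Combined Rule" then switches between three resolution rules and a constant prediction, and a further case analysis controls the switching. The lower bounds use four constructions with differently tuned probabilities, counts of unobserved points, an analysis of the posterior, and a second pass that raises the VC-dimension.

Besides the model and the three rules, we take several ideas from [4]. These are the multiplication of single-view bounds, the use of unions and intersections of concepts, the sunflower classes with secret petals, and the passage to singletons by giving the kernel probability zero.

*Single-view bounds.* Like [4], we use the classical bound of Blumer et al. [3] for consistent hypotheses. Sharper bounds on the probability of a disagreement region were later given by Hanneke [6], but we do not need them.

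*Weighted votes and two-point arguments.* Our rule resembles the naive Bayes vote of Nitzan and Paroush [8], with upper bounds in place of probabilities. Our swap is a two-point argument in the tradition of Le Cam and Assouad (see [10]). Putting the surplus probability on an uninformative point is a device of Ehrenfeucht et al. [5].

### 1.2. The main result

Let $d_1,d_2$ be the VC-dimensions and $\theta_1,\theta_2$ the disagreement coefficients of the two views, and let $p$ be the probability of the less likely label. Put

$$
\kappa=\min\Big\{\frac{\theta_{\min}}{p},\ \max\Big\{\frac1p,\theta_{\max}\Big\},\ \theta_1\theta_2\Big\}
=\begin{cases}
\theta_{\min}/p & \text{if } \theta_{\min}/\theta_{\max}\le p,\\
\theta_{\max} & \text{if } 1/\theta_{\max}\le p<\theta_{\min}/\theta_{\max},\\
1/p & \text{if } 1/(\theta_1\theta_2)\le p<1/\theta_{\max},\\
\theta_1\theta_2 & \text{if } p<1/(\theta_1\theta_2).
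\end{cases}\tag{1}
$$

The result of [4] is that $\tilde O(\sqrt{d_1d_2\kappa/\varepsilon})$ examples suffice, and that each line of (1) is tight for suitable classes. Moreover, for a combinatorial parameter $S$ of the two classes, $\tilde O(\sqrt{S/\varepsilon})$ examples suffice, and this is tight in the worst case over distributions. Here $\tilde O$ hides logarithmic factors, including those in the confidence parameter.

Our Theorem 3 proves Theorem 5 of [4], for the same rules and arbitrary consistent hypotheses. It also gives all the sample size bounds of their Corollary 2, with a simpler learner in place of the Combined Rule. Our Theorem 4 proves the lower bounds, their Theorems 6 and 7.

Two changes account for the simplification.

1. We apply the single-view bound to each label separately. The resulting error bounds involve the observed label frequencies rather than the unknown label probabilities. The learner can therefore compare the bounds directly, and no switching between rules has to be analyzed.
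2. In the lower bound, all informative points have the same marginal probability, whatever their labels. Swapping the labels of two such points is invisible unless one of them is sampled. This handles all VC-dimensions and all values of $p$ at once, with no counting of unobserved points and no posterior.

### 1.3. Organization of the paper

Section 2 fixes the notation and states the two textbook facts that we use. Section 3 introduces the weights. Sections 4.1 and 4.2 prove the upper and lower bounds. Section 5 records some by-products.

## 2. Definitions, Notations, and Facts

### 2.1. Two classical facts

We identify sets with $\{0,1\}$-valued functions and make the customary measurability assumptions.

**Theorem 1 (Chernoff bound).** *If $N$ is binomially distributed with mean $\mu$, then $\Pr(N<\mu/2)\le e^{-\mu/8}$.*

**Theorem 2 ([3], with Sauer's Lemma [9]).** *Let $\mathcal F$ be a class of VC-dimension at most $d$, let $c\in\mathcal F$, and let $t\ge 8$. Draw $n\ge1$ independent points from a distribution $Q$. With probability at least $1-2(2n+1)^d2^{-t/2}$, every $f\in\mathcal F$ that agrees with $c$ on these points satisfies $Q(f\ne c)\le t/n$.*

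### 2.2. Co-training and its parameters

For $b=1,2$, let $\mathcal C_b\subseteq\mathcal H_b$ be a concept class and a hypothesis class over a domain $X_b$, and let $h_b^*\in\mathcal C_b$ be the target. An example $(x_1,x_2,Y)$ has label $Y=y$ with probability $p_y$, for $y\in\{0,1\}$. Given $Y=y$, the views $x_1,x_2$ are independent with distributions $P_1^y,P_2^y$, and $h_b^*(x_b)=y$ almost surely. We write $\mathbb P$ for the distribution of an example and put $p=\min\{p_0,p_1\}$.

A learner receives $m$ independent examples and returns a function $f:X_1\times X_2\to\{0,1\}$. It *succeeds* if its error $\mathbb P(f(x_1,x_2)\neq Y)$ is at most $\varepsilon$ with probability at least $1-\delta$, where $0<\varepsilon,\delta<1$.

The *disagreement region* $\mathrm{DIS}(V)$ of a family $V$ consists of the points on which two members of $V$ differ. Let $V_{\mathcal F}(X',c)$ be the set of members of $\mathcal F$ that agree with $c$ on $X'$. The *disagreement coefficient* $\theta(\mathcal C,\mathcal H)$ of [4] is the least $\theta$ such that

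$$
Q\big(\mathrm{DIS}(V_{\mathcal C}(X',c))\big)\le\theta\cdot\sup_{h\in V_{\mathcal H}(X',c)}Q(h\ne c)\tag{2}
$$

for all distributions $Q$, all sets $X'$ and all $c\in\mathcal C$. We put $d_b=\mathrm{VCdim}(\mathcal H_b)$ and $\theta_b=\theta(\mathcal C_b,\mathcal H_b)$, and write $\theta_{\min},\theta_{\max}$ for the smaller and the larger coefficient.

Let $s_b^y$ be the largest size of a set $A\subseteq X_b$ with the following property: for each $x\in A$, some concept in $\mathcal C_b$ gives label $1-y$ to $x$ and label $y$ to the rest of $A$. Thus $s_b^0$ and $s_b^1$ are the singleton and co-singleton sizes, called $s_b^+$ and $s_b^-$ in [4]. Put

$$
S=\max\{s_1^0s_2^0,\ s_1^1s_2^1\}.
$$

These parameters may be infinite, and an infinite upper bound is vacuous. If some $\mathcal C_b$ has only one member, there is nothing to learn. We exclude this case, so that $d_b,\theta_b,s_b^y\ge1$.

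### 2.3. Sunflower arrays

The class $\mathrm{SF}_t^{[d]}$ has the domain $\{1,\dots,d\}\times\{0,\dots,t\}$, viewed as an array with $d$ rows. Column $0$ is the *kernel*, and the other points are *petals*. A concept consists of the kernel and at most one petal from each row. The complements of these concepts form the class $\mathrm{co}(\mathrm{SF}_t^{[d]})$. The next lemma is needed only to compare the lower bounds with the upper bounds.

**Lemma 1.** *Each of these two classes $\mathcal C$ has VC-dimension $d$ and $\theta(\mathcal C,\mathcal C)=t$.*

*Proof.* Complementation changes neither parameter. A set is shattered exactly when it consists of petals from distinct rows, so the VC-dimension is $d$.

The rows of a concept can be chosen independently, and each row has at most $t$ consistent patterns other than that of the target. Hence $t$ consistent concepts suffice to exhibit all these patterns. Their error regions cover the disagreement region, so $\theta\le t$. Equality is attained when $X'$ is empty, the target is the kernel, and $Q$ is uniform on the petals of one row. □

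## 3. A Closer Look at the Ambiguous Instances

Let $V_b$ be the set of concepts in $\mathcal C_b$ that are consistent with the sample, and let $\mathrm{DIS}_b=\mathrm{DIS}(V_b)$. If $x_b\notin\mathrm{DIS}_b$ for some $b$, then $V_b$ reveals the label, and all learners below output it.

Let $h_b\in\mathcal H_b$ be arbitrary consistent hypotheses. Their votes divide the remaining instances into four *cells*

$$
A_v=\{(x_1,x_2)\in\mathrm{DIS}_1\times\mathrm{DIS}_2:\ h_1(x_1)=v_1,\ h_2(x_2)=v_2\},\qquad v\in\{0,1\}^2 .
$$

Let $\hat p_y$ be the fraction of examples with label $y$, and put

$$
\lambda=\frac4m\ln\frac{60m}{\delta},\qquad q_y=\max\{\hat p_y,\lambda\}.
$$

The *weight* of label $y$ in cell $A_v$ is

$$
W(v,y)=\frac1{q_y}\,\min\Big\{d_1d_2\prod_{b:\,v_b=y}\theta_b,\ \ S\Big\}.
$$

So each view that votes for $y$ contributes its disagreement coefficient to the product. The learner can compute the weights from the sample.

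**Lemma 2.** *With probability at least $1-\delta$, the following hold for all $v$ and $y$:*

$$
p_y\le 2q_y\qquad\text{and}\qquad \mathbb P\big((x_1,x_2)\in A_v,\ Y=y\big)\le2\lambda^2\,W(v,y).
$$

*Proof.* The first inequality is trivial if $p_y\le2\lambda$. Otherwise, by Theorem 1, it fails with probability at most $e^{-m\lambda/4}\le\delta/10$.

Fix $b$ and a label $y$ with $p_y>0$, and condition on the labels of the sample. The $b$-th views of the examples labeled $y$ are then $m\hat p_y$ independent draws from $P_b^y$. Let $\mathcal F$ be a class that contains $h_b^*$ and has VC-dimension at most $d$, where $d\ge1$. Except with probability $\delta/10$,

$$
P_b^y(f\ne y)\le d\lambda/q_y\quad\text{for all consistent } f\in\mathcal F. \tag{3}
$$

Indeed, (3) is trivial if $q_y=\lambda$. Otherwise Theorem 2 applies with $n=mq_y$ and $t=dm\lambda$, and the failure probability is at most $2(3m\,e^{-m\lambda/4})^d=2(\delta/20)^d\le\delta/10$.

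We use (3) for two classes. Taking $\mathcal F=\mathcal H_b$, and then applying (2) with $Q=P_b^y$, gives

$$
P_b^y(h_b\ne y)\le d_b\lambda/q_y,\qquad P_b^y(\mathrm{DIS}_b)\le\theta_bd_b\lambda/q_y. \tag{4}
$$

Next let $\mathcal F$ consist of all unions of concepts from $\mathcal C_b$ if $y=0$, and of all intersections if $y=1$. If a member of $\mathcal F$ gives label $1-y$ to exactly one point of a set, then one of its constituent concepts labels that set in the same way. Hence $\mathrm{VCdim}(\mathcal F)\le s_b^y$. The union (respectively, intersection) of $V_b$ is consistent and equals $1-y$ on $\mathrm{DIS}_b$. So (3) gives

$$
P_b^y(\mathrm{DIS}_b)\le s_b^y\lambda/q_y. \tag{5}
$$

Over all $b$ and $y$, we have excluded at most ten events, each of probability at most $\delta/10$. Suppose that none of them occurs. By conditional independence,

$$
\mathbb P\big((x_1,x_2)\in A_v,\ Y=y\big)=p_y\prod_{b=1}^2P_b^y\big(\mathrm{DIS}_b\cap\{h_b=v_b\}\big).
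$$

Bound the $b$-th factor by the first part of (4) if $v_b\ne y$, and by the second part if $v_b=y$. Alternatively, bound both factors by (5). The better of the two estimates is at most $(p_y/q_y)\lambda^2W(v,y)\le2\lambda^2W(v,y)$. □

## 4. The Sample Size of Supervised Co-training

### 4.1. General Upper Bounds

Call label $0$ *frequent* if $\hat p_0\ge1/2$, and call label $1$ frequent otherwise. The other label is *rare*. A resolution rule chooses one label in each cell and *rejects* the other. The rules of [4] are:

- **R1:** Follow the hypothesis of a fixed view with coefficient $\theta_{\max}$.
- **R2:** Follow the hypotheses if they agree, and choose the rare label otherwise.
- **R3:** Choose the rare label.

Lemma 2 suggests a fourth rule, which needs no knowledge of $p$:

- **Weighted Rule:** Choose the label of larger weight, breaking ties arbitrarily.

**Theorem 3.** *Let*

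$$
K_1=d_1d_2\,\frac{\theta_{\min}}p,\qquad K_2=d_1d_2\max\Big\{\frac1p,\theta_{\max}\Big\},\qquad K_3=\min\{d_1d_2\theta_1\theta_2,\ S\}.
$$

*With probability at least $1-\delta$, rule R$i$ has error at most $16K_i\lambda^2$ for $i=1,2,3$, and the Weighted Rule satisfies all three bounds. Consequently, R$i$ succeeds with $\tilde O(\sqrt{K_i/\varepsilon})$ examples, and the Weighted Rule succeeds with*

$$
\tilde O\Big(\sqrt{\min\{d_1d_2\kappa,\ S\}/\varepsilon}\Big)
$$

*examples.*

*Proof.* A rule errs only when the instance lies in one of the four cells and carries the rejected label. By Lemma 2, it suffices to show that every label rejected by R$i$ has weight at most $2K_i$. Both labels satisfy $1/q_y\le2/p$, and the frequent label satisfies $1/q_y\le2$.

- A label rejected by R1 lacks the vote of the view with coefficient $\theta_{\max}$. Its weight is at most $2d_1d_2\theta_{\min}/p$.
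- A label rejected by R2 either has no vote, or has one vote and is frequent. Its weight is at most $2d_1d_2/p$ or $2d_1d_2\theta_{\max}$, respectively.
- A label rejected by R3 is frequent. Its weight is at most $2K_3$.

The Weighted Rule rejects the lighter label in every cell, so it inherits all three bounds. Finally, $16K\lambda^2\le\varepsilon$ holds once $m/\ln(60m/\delta)\ge16\sqrt{K/\varepsilon}$, and $\min_iK_i=\min\{d_1d_2\kappa,S\}$. □

### 4.2. Matching Lower Bounds

In this section we fix $0<\delta<1/2$ and put $\alpha=1/2-\delta$. Learners may be randomized and may know $p_0$ and $p_1$.

#### 4.2.1. One hard family

For $b=1,2$, let $\mathcal C_b$ be $\mathrm{SF}_{t_b}^{[d_b]}$ or $\mathrm{co}(\mathrm{SF}_{t_b}^{[d_b]})$, with $t_b\ge3$. Call the points in columns $2,\dots,t_b$ *light*. An *admissible* target selects exactly one light petal in each row, the *secret* of that row. The secrets have the label of the kernel, and all other petals have the opposite label.

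Two things do not depend on the choice of admissible target. First, the points $(1,0)$ and $(1,1)$ have fixed, opposite labels. We call them *anchors*. Second, the number $a_b(y)$ of light points with label $y$ is fixed:

$$
a_b(y)=d_b\ \text{ if $y$ is the label of the kernel},\qquad a_b(y)=d_b(t_b-2)\ge \frac{d_bt_b}{3}\ \text{ otherwise}. \tag{6}
$$

Fix $p_0,p_1$ and $\gamma>0$. Given admissible targets, let $P_b^y$ put mass $\gamma/p_y$ on each light point with label $y$, and the remaining mass on the anchor with label $y$. This is possible whenever $\gamma a_b(y)\le p_y$. Every light point then has marginal probability exactly $\gamma$.

**Lemma 3.** *Let $K>0$ and $\gamma=\sqrt{\varepsilon/(\alpha K)}$. Suppose that*

$$
\gamma\,a_b(y)\ \le\ p_y\ \le\ a_1(y)a_2(y)/K\qquad\text{for all } b,y. \tag{7}
$$

*A learner that succeeds for all admissible targets, under the distributions just defined, needs*

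$$
m\ \ge\ \frac{\alpha}{4\gamma}=\frac{\alpha^{3/2}}4\sqrt{K/\varepsilon}.
$$

*Proof.* Choose all secrets independently and uniformly, and let $f$ be the learner's output. Among the pairs of light points with common label $y$, let $e_y$ be the fraction that $f$ misclassifies. These pairs are equally likely under $\mathbb P$, and their total probability is $\gamma^2a_1(y)a_2(y)/p_y\ge\varepsilon/\alpha$. So error at most $\varepsilon$ forces $e_0+e_1\le\alpha$. Since $e_0+e_1\le2$ always, a successful learner has

$$
\mathbb E[e_0+e_1]\le\alpha+2\delta=1-\alpha. \tag{8}
$$

Given the targets, and independently of the sample, pick in each view a uniformly random row. In that row, mark the secret and one other uniformly random light point. Name the two marked points $z_b^0,z_b^1$ according to their labels. The pair $z^y=(z_1^y,z_2^y)$ is uniform among the light pairs with label $y$, so

$$
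\mathbb E[e_0+e_1]=\Pr(f(z^0)=1)+\Pr(f(z^1)=0).
$$

Let $E$ be the event that none of the four marked points occurs in the sample. By the union bound, $\Pr(E)\ge1-4\gamma m$.

Now *swap*: in both views, move the secret of the chosen row to the other marked point. This is an involution on the equally likely choices of targets and marked points, and it exchanges $z^0$ with $z^1$. It changes neither the label nor the mass of any unmarked point. Every labeled sample that avoids the marked points therefore keeps its probability. As the learner sees only the sample,

$$
\Pr(E,\ f(z^0)=1)=\Pr(E,\ f(z^1)=1).
$$

It follows that

$$
\mathbb E[e_0+e_1]\ge\Pr(E,\ f(z^1)=1)+\Pr(E,\ f(z^1)=0)=\Pr(E)\ge1-4\gamma m .
$$

Together with (8), this gives $4\gamma m\ge\alpha$. □

#### 4.2.2. Reading off the bounds

As in the constructions of [4], the sunflowers below have at least three petals per row.

**Theorem 4.** *Let $d_1,d_2\ge1$ and $\theta_1,\theta_2\ge3$ be integers, and let $0<p\le1/2$. For all sufficiently small $\varepsilon$, the following numbers of examples are necessary. The implied constants depend only on $\delta$.*

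*(a) For the classes $\mathrm{SF}_{\theta_1}^{[d_1]}$ and $\mathrm{co}(\mathrm{SF}_{\theta_2}^{[d_2]})$, under distributions with $\min\{p_0,p_1\}=p$:*
$$\Omega\Big(\sqrt{d_1d_2\min\{\theta_{\min}/p,\ \theta_{\max}\}/\varepsilon}\Big).$$

*(b) For the classes $\mathrm{SF}_{\theta_1}^{[d_1]}$ and $\mathrm{SF}_{\theta_2}^{[d_2]}$, under distributions with $\min\{p_0,p_1\}=p$:*
$$\Omega\Big(\sqrt{d_1d_2\min\{1/p,\ \theta_1\theta_2\}/\varepsilon}\Big).$$

*(c) For any two classes with $3\le s_b^y<\infty$ for all $b,y$, in the worst case over distributions:*
$$\Omega\big(\sqrt{S/\varepsilon}\big).$$

*Proof.* We verify (7). In (a) and (b) we take $t_b=\theta_b$. The left inequality of (7) then holds for small $\varepsilon$, because $\gamma\to0$.

(a) By (6), the product $a_1(y)a_2(y)$ is at least $d_1d_2\theta_{\min}/3$ for one label and at least $d_1d_2\theta_{\max}/3$ for the other. Give the former label probability $p$, and take $K=d_1d_2\min\{\theta_{\min}/p,\theta_{\max}\}/3$.

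(b) The product is $d_1d_2$ for $y=1$ and at least $d_1d_2\theta_1\theta_2/9$ for $y=0$. Take $p_1=p$ and $K=d_1d_2\min\{1/p,\theta_1\theta_2\}/9$.

(c) After exchanging the labels if necessary, $S=s_1^0s_2^0$. Use the classes $\mathrm{SF}_{t_b}^{[1]}$ with $t_b=s_b^0$, and take $K=S/9$ and $p_1=\gamma$. Condition (7) reads

$$
\gamma\le\gamma\le 9/S\qquad\text{and}\qquad\gamma(t_b-2)\le1-\gamma\le9(t_1-2)(t_2-2)/S .
$$

It holds for small $\varepsilon$, since the last expression is at least $1$. The secret takes all the mass of $P_b^1$, so the kernel has probability zero. Identify the $t_b$ petals with a set witnessing $s_b^0$ in the given class. On this set, each admissible target coincides with a concept of that class. Hence Lemma 3 applies to every learner for the given classes. □

By Lemma 1, the numbers $d_b$ and $\theta_b$ in (a) and (b) are the VC-dimensions and disagreement coefficients of the classes. Thus (a) matches the first two lines of (1), (b) matches the last two, and (c) matches the combinatorial bound in Theorem 3.

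## 5. Final Remarks and Open Questions

The proof of the main result is complete. We note three by-products.

*One-sided errors.* If each $h_b$ is constant on $\mathrm{DIS}_b$, then at most one cell $A_v$ is nonempty. If $v_1=v_2$, its lighter label has weight at most $2d_1d_2\min\{1/p,\theta_1\theta_2\}$. If $v_1\ne v_2$, that weight is at most $2d_1d_2\min\{\theta_{\min}/p,\theta_{\max}\}$. So the Weighted Rule, unchanged, also attains the bounds of Theorems 8 and 9 in [4].

*Logarithmic factors.* For fixed $\delta$, the standard leave-one-out argument (see [7, 6]) removes the logarithm from the combinatorial bound. Condition on the labels, and let the frequent label $y$ occur $n\ge m/2$ times. Among $n+1$ draws from $P_b^y$, at most $s_b^y$ can be labeled $1-y$ by a concept that labels the other $n$ with $y$. By symmetry, $\mathbb E\,P_b^y(\mathrm{DIS}_b)\le s_b^y/(n+1)$. The two views of the sample are independent given the labels, so R3 has expected error at most $4S/m^2$. By Markov's inequality, $m\ge2\sqrt{S/(\varepsilon\delta)}$ suffices. We leave open whether the logarithm can also be removed from the bound in terms of $\kappa$.

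*More than two views.* Section 5 of [4] asks for matching bounds for $k$ conditionally independent views. Put

$$
K=d_1\cdots d_k\cdot\max_{v\in\{0,1\}^k}\ \min_{y\in\{0,1\}}\ p_y^{1-k}\prod_{b:\,v_b=y}\theta_b .
$$

Use the weights $W(v,y)=q_y^{1-k}d_1\cdots d_k\prod_{b:v_b=y}\theta_b$, and replace $\delta$ by $\delta/k$ in $\lambda$. Multiplying $k$ factors in the proof of Lemma 2 gives the bound $2\lambda^kW(v,y)$. There are $2^k$ cells and $q_y\ge p_y/2$, so the Weighted Rule has error at most $(4\lambda)^kK$. Thus $\tilde O((K/\varepsilon)^{1/k})$ examples suffice.

Conversely, for integers $\theta_b\ge3$, take a maximizing $v$. In view $b$, use the sunflower array with $d_b$ rows and $\theta_b$ petals per row whose kernel has label $1-v_b$. By (6), the light tuples of either label have total probability at least $(\gamma/3)^kK$. Choose $\gamma=3(\varepsilon/(\alpha K))^{1/k}$. For small $\varepsilon$, the proof of Lemma 3, now with $2k$ marked points, gives $m\ge\alpha/(2k\gamma)$. The bounds therefore match up to logarithmic factors for every fixed $k$. As $k$ grows, a gap of a factor of order $k$ remains.

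## References

[1] M.-F. Balcan and A. Blum. A discriminative model for semi-supervised learning. *Journal of the ACM*, 57(3):19:1–19:46, 2010.

[2] A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. In *Proceedings of COLT*, pages 92–100, 1998.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

[4] M. Darnstädt, H. U. Simon, and B. Szörényi. Supervised learning and Co-training. *Theoretical Computer Science*, 519:68–87, 2014. Preliminary version in *Proceedings of ALT*, pages 425–439, 2011. Theorem numbers refer to the journal version.

[5] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3):247–261, 1989.

[6] S. Hanneke. Refined error bounds for several learning algorithms. *Journal of Machine Learning Research*, 17, 2016. arXiv:1512.07146.

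[7] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115(2):248–292, 1994.

[8] S. Nitzan and J. Paroush. Optimal decision rules in uncertain dichotomous choice situations. *International Economic Review*, 23(2):289–297, 1982.

[9] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1):145–147, 1972.

[10] B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*, pages 423–435. Springer, 1997.
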